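\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Minimal Fluctuations in Depth:\\ Sharp Lower Bounds and Simplex Initialization for Deep Leaky ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The logarithm of the activation norm in a deep random Leaky ReLU network satisfies a Central Limit Theorem. The Lyapunov initialization of Kogler, Schwarz and Kittle removes its drift but leaves its variance unchanged. We determine how far this variance can be reduced by isotropic weight distributions, meaning those that treat all input directions alike. At width $d$ and slope $\alpha$, the variance per layer is at least $(3-8/\pi)\kappa^2/(4(d+80))$, where $\kappa=(1-\alpha^2)/(1+\alpha^2)$. The constant $3-8/\pi$ is sharp. It is attained by subtracting the column means from a random orthogonal matrix, so that the rows form a regular simplex. As $d\to\infty$, this lowers the variance by a factor of $6.6$ relative to orthogonal weights and of more than $11$ relative to Gaussian weights. The input-output Jacobian has the same reduced variance, and the limit theorems extend to plain ReLU. We also find the optimal variance of rectangular layers of every aspect ratio, and the exact minimizers of the normalized fourth moment at every width.
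\end{abstract}

\section{Introduction}

A deep network is hard to train when its initial activations are far too large or far too small. Random weights can cause this in two ways. The typical layer may expand or contract its input, and this is cured by rescaling the weights. In addition, the expansion factor varies from layer to layer, and these variations accumulate with depth. No choice of scale affects them. This paper asks how much of the second effect can be removed by choosing the shape of the weight distribution.

We consider the bias-free network
\begin{equation}\label{eq:net}
X_\ell=\phi(W_\ell X_{\ell-1}),\qquad X_0=x_0\in\R^d\setminus\{0\},
\end{equation}
where the $W_\ell$ are independent $d\times d$ matrices with law $\mu$, and $\phi(t)=\max(t,\alpha t)$ acts on each coordinate. Throughout, $0\le\alpha<1$ and
\begin{equation}\label{eq:constants}
\kappa=\frac{1-\alpha^2}{1+\alpha^2},\qquad \beta=3-\frac8\pi=0.45352\ldots,\qquad c=\beta\kappa^2 .
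\end{equation}

For $\alpha\neq0$ and a large class of laws, Kogler, Schwarz and Kittle \cite{KSK} proved that
\begin{equation}\label{eq:limits}
\frac{\log|X_\ell|}{\ell}\to\lambda_{\mu,\phi}\ \text{ almost surely},\qquad
\frac{\log|X_\ell|-\ell\lambda_{\mu,\phi}}{\sqrt\ell}\to\mathcal N(0,\gamma_{\mu,\phi}^2)\ \text{ in distribution}.
\end{equation}
Their \emph{Lyapunov initialization} scales Gaussian or orthogonal weights so that $\lambda_{\mu,\phi}=0$, with the aim of maximal stability. After this scaling, $\log|X_\ell|$ has size $\gamma_{\mu,\phi}\sqrt\ell$. Any further gain must therefore come from $\gamma_{\mu,\phi}$. For their two families, with $\alpha>0$ fixed and $d\to\infty$,
\begin{equation}\label{eq:baselines}
\gamma^2_{\mathrm{Gauss}}=\frac{2+3\kappa^2}{4d}+O(d^{-2}),\qquad
\gamma^2_{\mathrm{orth}}=\frac{3\kappa^2}{4d}+O(d^{-2}).
\end{equation}
An orthogonal matrix preserves norms, so one might expect $\gamma^2_{\mathrm{orth}}$ to be the unavoidable contribution of the activation function. We show that about $85\%$ of it can be removed and that the rest cannot.

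\paragraph{Lower Bound.} Call $\mu$ \emph{isotropic} if the law of $Wx$ is the same for all unit vectors $x$. This is the property that makes the Lyapunov exponents of \cite{KSK} computable. It allows arbitrary singular values, arbitrary row norms and arbitrary angles between the rows. Theorem~\ref{thm:lower} states that for every isotropic law and every width,
\begin{equation}\label{eq:mainlower}
\gamma_{\mu,\phi}^2\ \ge\ \Big(3-\frac8\pi\Big)\frac{\kappa^2}{4(d+80)} .
\end{equation}

\paragraph{Simplex Initialization.} Let $Q$ be a uniformly random orthogonal matrix, let $\one=(1,\dots,1)^T$, and put
\begin{equation}\label{eq:simplex}
W=\eta\,\Pi_dQ,\qquad \Pi_d=\mathrm{Id}_d-\tfrac1d\one\one^T,\qquad \eta>0.
\end{equation}
The rows of $W$ are the vertices of a randomly rotated regular simplex. Theorem~\ref{thm:simplex} shows that this law has $\gamma^2=(3-8/\pi)\kappa^2/(4d)+O(d^{-2})$, matching \eqref{eq:mainlower}.

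The gain has a short explanation. One has
\begin{equation}\label{eq:split}
\phi(t)^2=\frac{1+\alpha^2}{2}\big(t^2+\kappa\,t|t|\big).
\end{equation}
For a standard Gaussian $t$, the term $t^2$ has variance $2$ and the term $t|t|$ has variance $3$. Orthogonal weights fix the sum of squares of the pre-activations, which removes the $2$. The projection of $t|t|$ onto $t$ has variance $8/\pi$, and fixing the sum of the pre-activations removes that as well.

\paragraph{Low Width.} For the normalized fourth moment $\E|X_\ell|^4/(\E|X_\ell|^2)^2$ we solve the optimization problem exactly. If $\alpha\le0.2$ and $d\ge3$, simplex initialization is optimal at every depth. For $d=10$, $\ell=100$ and $\alpha=0.1$, the parameters of the MNIST experiment in \cite{KSK}, this ratio is about $2\cdot10^{17}$ for Gaussian weights, $2\cdot10^9$ for orthogonal weights and $200$ for simplex weights.

\paragraph{Outline and Contributions.}
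\begin{itemize}
\item \textbf{Sharp Lower Bound:} We prove \eqref{eq:mainlower}. For a layer with $m$ inputs and $n$ outputs, we determine the optimal variance up to $O(\min(m,n)^{-2})$. Its form changes at $n=m$ and at $n=2m$. (Section~\ref{sec:lower})
\item \textbf{Exact Optimum at Finite Width:} We identify all isotropic laws that minimize the normalized fourth moment. (Section~\ref{sec:lower})
\item \textbf{Simplex Initialization:} We show that \eqref{eq:simplex} attains the optimal constant, compute its Lyapunov exponent, and prove that for large width its Jacobian obeys the same limit theorems. All of this includes ReLU. (Section~\ref{sec:simplex})
\end{itemize}
Section~\ref{sec:numbers} gives numerical values and Section~\ref{sec:limits} describes the scope of the results. The proofs are in the appendix.

\section{Related Work}

\paragraph{Fluctuations at finite width.} Sussillo and Abbott \cite{SA} treated the logarithmic norm of gradients as a random walk and tuned its drift to zero. For independent symmetric weights, Hanin and Rolnick \cite{HR} and Hanin and Nica \cite{HN} showed that fluctuations are governed by the sum of the reciprocal widths. The first formula in \eqref{eq:baselines} is the Leaky ReLU form of their law. The limit theorems \eqref{eq:limits} are from \cite{KSK}, where the remaining fluctuations are handled by drawing several networks and keeping the best one. Caesar \cite{Caesar} recently computed drift and variance to order $1/d$ for the distance between two inputs. These works analyze prescribed ensembles, whereas we optimize over ensembles.

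\paragraph{Orthogonal initialization and shaped activations.} Orthogonal initialization goes back to Saxe, McClelland and Ganguli \cite{Saxe}. Day, Kahn and Roberts \cite{DKR} found that it gives depth-independent fluctuations for $\tanh$ to leading order in $1/d$, while for ReLU they still grow like $\ell/d$. Our lower bound shows that this growth persists for every isotropic law. Another remedy is to let $\alpha$ approach $1$ as the network grows; see \cite{LNR}. By \eqref{eq:mainlower}, an isotropic network can have bounded fluctuations only if $\kappa^2=O(d/\ell)$.

\paragraph{Correlated weights.} The looks-linear schemes of \cite{Balduzzi,BD} pair each neuron with its negative. They can avoid fluctuations altogether, but they are not isotropic and the initial network computes a linear function. We use their antipodal pairs in our construction for widening layers. Singh and Sreejith \cite{SS} study anti-correlated weights in mean-field theory. Zero column sums amount to the centering step of layer normalization, and Guo et al.\ \cite{Guo} impose them to make that normalization cheaper.

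\paragraph{Simplices and energy minimization.} The closest construction to ours is that of Reid, Choromanski, Likhosherstov and Weller \cite{Reid}. They use a randomly rotated simplex with independent row lengths to estimate Gaussian and softmax kernels by positive random features. They prove that it minimizes the mean squared error among couplings whose directions are independent of the lengths. The idea of replacing orthogonal rows by a simplex is therefore not new. Our proof of Theorem~\ref{thm:fourth} is a convexity argument of the same kind, in the form of the linear programming bound for spherical energies \cite{CK}. The variance in \eqref{eq:limits} is not a pair energy, and it requires the different arguments of Appendix~\ref{app:lower}. We are not aware of an earlier lower bound for it that holds uniformly over isotropic laws.

\section{Lower Bounds for Leaky ReLU Networks}\label{sec:lower}

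\paragraph{Probabilistic Setup and Notation.} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Constants in $O(\cdot)$ are absolute, and $\log0=-\infty$. To cover varying widths we allow rectangular matrices.

\begin{assumption}\label{ass}
The probability measure $\mu$ on $\R^{n\times m}$ satisfies the following for $W\sim\mu$.
\begin{enumerate}
\item[(1)] \textbf{Isotropy:} The law of $Wx$ is the same for all unit vectors $x\in\R^m$.
\item[(2)] \textbf{Logarithmic Moment:} $\E[(\log|\phi(Wx)|)^2]<\infty$ for unit vectors $x$.
\end{enumerate}
\end{assumption}

For example, (1) holds for $W=AQ$, where $A$ is any random matrix and $Q$ is an independent Haar orthogonal matrix.

Under Assumption~\ref{ass}, positive homogeneity gives
\[
\log|X_\ell|-\log|X_{\ell-1}|=\log\big|\phi\big(W_\ell X_{\ell-1}/|X_{\ell-1}|\big)\big| .
\]
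By isotropy, the conditional law of the right side given the earlier layers does not depend on them. The increments are thus independent and identically distributed, and the classical limit theorems give \eqref{eq:limits} with
\begin{equation}\label{eq:gamma}
\lambda_{\mu,\phi}=\E\log|\phi(Wx)|,\qquad \gamma_{\mu,\phi}^2=\Var\log|\phi(Wx)|\qquad(|x|=1).
\end{equation}
For rectangular matrices we take \eqref{eq:gamma} as the definition. If the layers are independent with laws $\mu_1,\mu_2,\dots$ satisfying Assumption~\ref{ass}, the same argument gives
\begin{equation}\label{eq:sum}
\Var\log|X_\ell|=\sum_{k=1}^\ell\gamma^2_{\mu_k,\phi}.
\end{equation}

\paragraph{Constant Width.} Our main result contains an inequality for a single layer that needs no assumption on the weights.

\begin{theorem}[Lower bound for the variance]\label{thm:lower}
Let $d\ge1$, let $W$ be any random $d\times d$ matrix, and let $u$ be uniform on the unit sphere and independent of $W$. Then for every $t\in\R$,
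\[
\E\big[(\log|\phi(Wu)|-t)^2\big]\ \ge\ \frac{\beta\kappa^2}{4(d+80)} .
\]
In particular, \eqref{eq:mainlower} holds for every $\mu$ on $\R^{d\times d}$ satisfying Assumption~\ref{ass}.
\end{theorem}

\paragraph{Varying Width.} With $c=\beta\kappa^2$, define
\[
V(m,n)=\begin{cases}
\dfrac{2+c}{n}-\dfrac2m,& n\le m,\\[3mm]
\dfrac{2c\,(2m-n)}{m\,(2m+c(n-m))},& m\le n\le2m,\\[3mm]
0,& n\ge2m.
\end{cases}
\]

\begin{theorem}[Optimal variance for every aspect ratio]\label{thm:rect}
For $m,n\ge2$, the infimum over all $\mu$ on $\R^{n\times m}$ satisfying Assumption~\ref{ass} is
\[
\inf_\mu\gamma^2_{\mu,\phi}=\tfrac14V(m,n)+O\big(\min(m,n)^{-2}\big).
\]
\end{theorem}

For $m<n<2m$, this value is attained by rows forming $n-m$ antipodal pairs and one simplex, in mutually orthogonal subspaces. Widening layers are therefore cheap. The next result shows that this saving is lost again when the network narrows.

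\begin{corollary}\label{cor:widths}
Consider a network with widths $n_0,\dots,n_\ell\ge2$ and independent layers satisfying Assumption~\ref{ass}. For an absolute constant $C$,
\[
\Var\log|X_\ell|\ \ge\ \frac{\beta\kappa^2}{4}\Big(\sum_{k=1}^\ell\frac1{n_k}-\frac1{n_0}\Big)-C\sum_{k=0}^\ell\frac1{n_k^2}.
\]
\end{corollary}

Thus the sum of reciprocal widths from \cite{HR,HN} is an obstruction for all isotropic weights, however strongly the entries within a layer are correlated.

\paragraph{Exact Optimum for the Fourth Moment.} For an isotropic law on $\R^{d\times d}$ with $0<\E|\phi(Wx)|^4<\infty$, conditioning layer by layer gives
\[
\frac{\E|X_\ell|^4}{(\E|X_\ell|^2)^2}=R_{\mu,\phi}^{\,\ell},\qquad\text{where}\quad
R_{\mu,\phi}=\frac{\E|\phi(Wx)|^4}{(\E|\phi(Wx)|^2)^2}.
\]
For $\rho\in[-1,1]$ put
\begin{equation}\label{eq:Psi}
\Psi(\rho)=\frac2\pi\Big((1+2\rho^2)\arcsin\rho+3\rho\sqrt{1-\rho^2}\Big),\qquad
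h(\rho)=1+2\rho^2+\kappa^2\Psi(\rho).
\end{equation}

\begin{theorem}[Exact optimum]\label{thm:fourth}
Let $d\ge2$. The function $h$ has a unique minimizer $\rho_*$ on $[-\frac1{d-1},1]$. For every law $\mu$ as above, the following hold.
\begin{enumerate}
\item[(1)] We have
\[
R_{\mu,\phi}\ \ge\ \frac{h(1)+(d-1)h(\rho_*)}{d+2},
\]
with equality if and only if $WW^T$ almost surely equals a fixed positive multiple of $(1-\rho_*)\mathrm{Id}_d+\rho_*\one\one^T$.
\item[(2)] If $d\ge1+\pi/(2\kappa^2)$, then $\rho_*=-\frac1{d-1}$ and \eqref{eq:simplex} attains equality. This covers all $d\ge3$ when $\alpha\le0.2$.
\item[(3)] If $\mu$ is also invariant under changing the sign of any one row, then $R_{\mu,\phi}\ge1+3\kappa^2/(d+2)$, with equality for scaled Haar orthogonal matrices.
\end{enumerate}
\end{theorem}

By part (3), improving the fourth moment of orthogonal weights requires breaking the sign symmetry shared by the standard schemes.

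\section{Simplex Initialization}\label{sec:simplex}

\paragraph{Formulas for the Variance and the Lyapunov Exponent.} Let $\mu_\eta$ be the law of \eqref{eq:simplex}. With $Z\sim\mathcal N(0,1)$ and $g\sim\mathcal N(0,\mathrm{Id}_d)$, put
\[
L(t)=\sqrt{\frac d{2\pi}}\int_\R\Big(\E\,e^{-t\phi(Z)^2+isZ}\Big)^d\,ds,\qquad
K(d,\alpha)=\int_0^\infty\frac{e^{-t}-L(t)}{2t}\,dt-\E\log|g| .
\]
The term $\E\log|g|$ is tabulated in \cite{KSK} as $I(d,1)$.

\begin{theorem}[Simplex initialization attains the bound]\label{thm:simplex}
Let $d\ge2$, $\eta>0$ and $0\le\alpha<1$. Then $\mu_\eta$ satisfies Assumption~\ref{ass}, so \eqref{eq:limits} holds. Moreover,
\begin{align}
\gamma^2_{\mu_\eta,\phi}&=\frac{\beta\kappa^2}{4d}+O(d^{-2}),\label{eq:simplexvar}\\
\lambda_{\mu_\eta,\phi}&=\log\eta+K(d,\alpha)
=\frac12\log\Big(\eta^2\,\frac{1+\alpha^2}2\Big)-\frac{2+\beta\kappa^2}{4d}+O(d^{-2}).\label{eq:simplexlyap}
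\end{align}
\end{theorem}

For ReLU with Gaussian weights the activations eventually become zero, and \eqref{eq:limits} fails \cite[Appendix C]{KSK}. Simplex weights avoid this, because a nonzero vector with coordinate sum zero has a positive coordinate.

\paragraph{Lyapunov Simplex Initialization.} Combining Theorem~\ref{thm:simplex} with the scaling principle of \cite{KSK} gives the following procedure for each layer.
\begin{enumerate}
\item Draw a Haar orthogonal matrix and subtract from each column its mean.
\item Multiply by $\eta_{\mathrm{crit}}=e^{-K(d,\alpha)}$ and set the biases to zero.
\end{enumerate}
The resulting network has zero Lyapunov exponent and asymptotically minimal variance. The gain does not come from weakening the nonlinearity. Since $\phi$ is $1$-Lipschitz, $\E|\phi(\Pi_dQx)-\phi(Qx)|^2\le|x|^2/d$, so a simplex layer has the same infinite-width kernel as an orthogonal layer.

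\paragraph{Gradients.} Let $J_\ell=\partial X_\ell/\partial x_0$. For a fixed input this exists almost surely, because no pre-activation vanishes.

\begin{theorem}[The Jacobian has the same fluctuations]\label{thm:jac}
There is an absolute constant $C$ such that the following holds for $d\ge C/\kappa^2$. Under $\mu_\eta$, for each unit vector $x_0$, almost surely
\[
1\le\inf_\ell\frac{\|J_\ell\|}{|X_\ell|}\le\sup_\ell\frac{\|J_\ell\|}{|X_\ell|}<\infty .
\]
Hence $\log\|J_\ell\|$ satisfies \eqref{eq:limits} with the constants \eqref{eq:simplexvar} and \eqref{eq:simplexlyap}.
\end{theorem}

\section{Numerical Comparison}\label{sec:numbers}

Formula \eqref{eq:Rformula} in the appendix gives
\begin{gather*}
R_{\mathrm{Gauss}}=1+\frac{2+3\kappa^2}d,\qquad R_{\mathrm{orth}}=1+\frac{3\kappa^2}{d+2},\\
R_{\mathrm{simplex}}=1+\frac1{d+2}\Big(\frac2{d-1}+3\kappa^2-\kappa^2(d-1)\Psi\Big(\frac1{d-1}\Big)\Big).
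\end{gather*}
Table~\ref{tab} evaluates these expressions. They do not depend on the scale of the weights, so the Gaussian columns apply to both He and Lyapunov Gaussian initialization. By Theorem~\ref{thm:fourth}, no isotropic law improves on any entry of the simplex columns.

\begin{table}[ht]
\centering
\caption{Normalized fourth moment for $\alpha=0.1$, per layer and after $100$ layers.}\label{tab}
\medskip
\begin{tabular}{rcccccc}
\toprule
&\multicolumn{3}{c}{$R-1$}&\multicolumn{3}{c}{$\log_{10}R^{100}$}\\
\cmidrule(lr){2-4}\cmidrule(lr){5-7}
$d$&Gaussian&Orthogonal&Simplex&Gaussian&Orthogonal&Simplex\\
\midrule
4&1.221&0.480&0.176&34.6&17.0&7.0\\
10&0.488&0.240&0.054&17.3&9.3&2.3\\
16&0.305&0.160&0.032&11.6&6.5&1.3\\
32&0.153&0.085&0.015&6.2&3.5&0.6\\
64&0.076&0.044&0.007&3.2&1.9&0.3\\
\bottomrule
\end{tabular}
\end{table}

\section{Limitations and Extensions}\label{sec:limits}

\noindent\textbf{Beyond isotropy.} The single-layer inequality of Theorem~\ref{thm:lower} holds for all laws, but we use isotropy to add up the layers. Some hypothesis is needed there, since $W=\mathrm{Id}_d$ has no fluctuations. The limit theorems of \cite{KSK} also cover non-isotropic laws, for which we claim no bound on $\gamma_{\mu,\phi}$. Procedures that select or rescale the weights after looking at the activations also lie outside our setting.

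\medskip
\noindent\textbf{Invertibility.} Simplex matrices have rank $d-1$. For $\alpha>0$ one may replace $\Pi_d$ by the invertible matrix $A_\varepsilon=\Pi_d+\varepsilon\one\one^T/d$ with $0<\varepsilon\le1$. Since $\alpha|\Pi_du|\le|\phi(A_\varepsilon u)|\le1$, the variance converges to the simplex value as $\varepsilon\to0$ by dominated convergence.

\medskip
\noindent\textbf{Small widths and training.} The number $80$ is not optimized, and we do not know the exact minimizer of $\gamma_{\mu,\phi}$ at a given width. All results concern the network at initialization. We have not run training experiments.

\section{Conclusion}

Once the Lyapunov exponent is zero, the spread of the activation norm is set by the variance in the Central Limit Theorem. For isotropic weights, the smallest possible variance per layer is $(3-8/\pi)\kappa^2/(4d)+O(d^{-2})$. A rank-one correction of orthogonal initialization attains it. At large width, the corrected network can be about $6.6$ times deeper than a Lyapunov orthogonal network with the same spread, and no isotropic law gives a larger factor.

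\appendix

\section{Organization of the Appendix}

Appendix~\ref{app:lower} proves Theorem~\ref{thm:lower} and the lower bound in Theorem~\ref{thm:rect}, together with Corollary~\ref{cor:widths} and Theorem~\ref{thm:fourth}. Appendix~\ref{app:upper} treats the constructions. It proves Theorem~\ref{thm:simplex}, the expansions \eqref{eq:baselines}, the upper bound in Theorem~\ref{thm:rect}, and Theorem~\ref{thm:jac}.

We use the following standard facts about $g\sim\mathcal N(0,\mathrm{Id}_m)$.
\begin{itemize}
\item The direction $u=g/|g|$ is uniform and independent of $|g|$. The variable $\zeta=|g|^2/m$ satisfies
\begin{equation}\label{eq:chi}
\begin{gathered}
\E\zeta=1,\qquad \E\zeta^2=\frac{m+2}m,\qquad \E\zeta^3=\frac{(m+2)(m+4)}{m^2},\\
\E\log\zeta=-\frac1m+O(m^{-2}),\qquad \Var\log\zeta=\frac2m+O(m^{-2}).
\end{gathered}
\end{equation}
\item For symmetric $B$, the second and third moments of $g^TBg-\tr B$ are $2\tr B^2$ and $8\tr B^3$.
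\item If $H$ is locally Lipschitz and $\nabla H$ has polynomial growth, then
\begin{equation}\label{eq:poincare}
\|H(g)-\E H(g)\|_{L^p}\le C_p\,\big\||\nabla H(g)|\big\|_{L^p}\qquad(p\ge2),
\end{equation}
where $C_p$ depends only on $p$ \cite{Pisier}. The Gaussian Poincar\'e inequality gives $C_2=1$.
\end{itemize}

\section{Proof of Lower Bounds}\label{app:lower}

\subsection{Idea of proofs}

By conditioning, it suffices to treat a fixed matrix and a random input. Identity \eqref{eq:split} splits the squared output norm into a quadratic form and an odd function. The quadratic form has small variance only if the singular values are nearly equal. Lemma~\ref{lem:spectral} shows that the odd function can have small variance only if they are far from equal. This trade-off produces the constant $\beta$ and the function $V$.

It remains to pass to the logarithm. This cannot be done by a Taylor expansion, since the matrix is arbitrary and the output norm need not be concentrated. Instead, we bound the variance of a logarithm from below in terms of the second and third moments. We then control the third moment by the same spectral quantities.

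\subsection{A Spectral Inequality}

Fix $A\in\R^{n\times m}$ and let $G=AA^T$, with eigenvalues $\tau_1\ge\dots\ge\tau_n\ge0$. Write the rows of $A$ as $\sqrt{w_i}\,e_i$, where $w_i\ge0$ and the $e_i$ are unit vectors, chosen arbitrarily if $w_i=0$. Put $\rho_{ij}=\langle e_i,e_j\rangle$, so that $G_{ij}^2=w_iw_j\rho_{ij}^2$. Define
\[
q=|Ag|^2,\qquad U=\sum_{i=1}^n(Ag)_i\,|(Ag)_i|,\qquad F=q+\kappa U=\frac2{1+\alpha^2}|\phi(Ag)|^2,
\]
and
\[
\Gamma=\|G\|_F,\qquad a=(\E U^2)^{1/2},\qquad s^2=\Var F .
\]
Since $q$ is even in $g$ and $U$ is odd,
\begin{equation}\label{eq:s}
\E F=\tr G,\qquad s^2=2\Gamma^2+\kappa^2a^2 .
\end{equation}
Whenever $\log|\phi(Au)|$ is square integrable, homogeneity and the independence of $u$ and $\zeta$ give
\begin{equation}\label{eq:radial}
4\Var\log|\phi(Au)|=\Var\log F-\Var\log\zeta .
\end{equation}

The next lemma is an arc-cosine kernel computation; compare \cite{CS}.

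\begin{lemma}\label{lem:kernel}
Let $X,Y$ be standard Gaussians with correlation $\rho$. Then $\E[X|X|\,Y|Y|]=\Psi(\rho)$ and $4\E|XY|=\Psi'(\rho)$. Moreover, on $[-1,1]$,
\[
\Psi(\rho)=\frac8\pi\rho+\sum_{r\ge3\text{ odd}}\psi_r\rho^r,\qquad
\psi_r\ge0,\qquad\sum_r\psi_r=\beta,\qquad\sum_r(r-1)\psi_r=1 .
\]
\end{lemma}

\begin{proof}
Apply the Gaussian identity $\frac d{d\rho}\E[f(X)f(Y)]=\E[f'(X)f'(Y)]$ twice, starting from $f(t)=t|t|$. The first derivative is $4\E|XY|$. The second is $4\E[\sgn X\sgn Y]=\frac8\pi\arcsin\rho$. At $\rho=0$ the function is $0$ and its first derivative is $8/\pi$. The function $\Psi$ in \eqref{eq:Psi} has the same second derivative and initial values, so the two agree.

The power series of $\arcsin$ is odd, has nonnegative coefficients and converges at $1$. This gives the expansion. The two sums equal $\Psi(1)-8/\pi$ and $\Psi'(1)-\Psi(1)$, where $\Psi(1)=3$ and $\Psi'(1)=4$.
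\end{proof}

In particular,
\begin{equation}\label{eq:a}
a^2=\sum_{i,j}w_iw_j\Psi(\rho_{ij}).
\end{equation}

\begin{lemma}[Spectral inequality]\label{lem:spectral}
For every $A\in\R^{n\times m}$,
\[
a^2\ \ge\ \beta\sum_{k=1}^n\tau_k\,\tau_{n+1-k}.
\]
\end{lemma}

\begin{proof}
Let $\Omega_{ij}=\beta^{-1}\sum_r\psi_r\rho_{ij}^{r-2}$. By the Schur product theorem $\Omega$ is positive semidefinite, and $\Omega_{ii}=1$. Equation \eqref{eq:a} becomes
\[
a^2=\frac8\pi\Big|\sum_iw_ie_i\Big|^2+\beta\sum_{i,j}G_{ij}^2\,\Omega_{ij}.
\]
Write $G=\sum_k\tau_kz_kz_k^T$ with an orthonormal basis $z_1,\dots,z_n$ of $\R^n$. Then
\[
\sum_{i,j}G_{ij}^2\,\Omega_{ij}=\sum_{k,l}\tau_k\tau_lM_{kl},\qquad
M_{kl}=\sum_{i,j}z_k(i)z_l(i)\,\Omega_{ij}\,z_k(j)z_l(j).
\]
The matrix $M$ is symmetric, and its entries are nonnegative because $\Omega$ is positive semidefinite. From $\sum_lz_l(i)z_l(j)=\delta_{ij}$ we get $\sum_lM_{kl}=\sum_iz_k(i)^2\Omega_{ii}=1$. Thus $M$ is doubly stochastic, and by Birkhoff's theorem it is a convex combination of permutation matrices. For each permutation $\sigma$, the rearrangement inequality gives $\sum_k\tau_k\tau_{\sigma(k)}\ge\sum_k\tau_k\tau_{n+1-k}$.
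\end{proof}

\subsection{Passing to the Logarithm}

\begin{lemma}\label{lem:log}
Let $f>0$ be a random variable with $\E f=1$, $\E f^3<\infty$ and $\log f\in L^2$. Suppose that $\sigma^2=\Var f>0$ and $\E(f-1)^3\le2\theta\sigma^2$ for some $\theta\ge0$. Then
\[
\Var\log f\ \ge\ \frac{\sigma^2}{(1+\theta)^2}.
\]
\end{lemma}

\begin{proof}
Let $f'$ be an independent copy of $f$, and put $\bar f=(f+f')/2$. The logarithmic mean is at most the arithmetic mean, so $|\log f-\log f'|\ge|f-f'|/\bar f$. Let $\widetilde\E$ denote expectation weighted by the probability density $(f-f')^2/(2\sigma^2)$. Expanding the product gives $\widetilde\E\bar f=1+\E(f-1)^3/(2\sigma^2)\le1+\theta$. By Jensen's inequality,
\[
\Var\log f=\tfrac12\E(\log f-\log f')^2\ge\sigma^2\,\widetilde\E\big[\bar f^{-2}\big]\ge\sigma^2(1+\theta)^{-2}.\qedhere
\]
\end{proof}

We control the third moment through the operator norm of the Hessian, as in second order Poincar\'e inequalities \cite{Chatterjee}.

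\begin{lemma}\label{lem:third}
Let $B$ be a symmetric $m\times m$ matrix and $Z_B=g^TBg-\tr B+\kappa U$. Then
\begin{equation}\label{eq:third}
|\E Z_B^3|\le8\|B\|\,\|B\|_F^2+6\kappa^2a\Big(\|B\|\sqrt{a^2+\Gamma^2}+2\tau_1\|B\|_F\Big).
\end{equation}
In particular,
\begin{equation}\label{eq:thirdF}
|\E(F-\E F)^3|\le12\,\tau_1s^2 .
\end{equation}
\end{lemma}

\begin{proof}
The gradient $\nabla U=2\sum_i|(Ag)_i|\sqrt{w_i}\,e_i$ is even and Lipschitz. Almost everywhere $\nabla^2U=2A^T\diag(\sgn(Ag))A$, so $\|\nabla^2U\|\le2\tau_1$. By Lemma~\ref{lem:kernel},
\[
\rho\Psi'(\rho)-\Psi(\rho)=\sum_r(r-1)\psi_r\rho^r\le\rho^2,
\]
and therefore
\[
\E|\nabla U|^2=\sum_{i,j}w_iw_j\rho_{ij}\Psi'(\rho_{ij})\le a^2+\Gamma^2 .
\]
Put $T=\langle Bg,\nabla U\rangle$. This function is odd, so it has mean zero. Its gradient is $B\nabla U+(\nabla^2U)Bg$, and the Poincar\'e inequality gives
\[
\|T\|_{L^2}\le\|B\|\sqrt{a^2+\Gamma^2}+2\tau_1\|B\|_F .
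\]
In the expansion of $Z_B^3$, the terms with an odd power of $U$ have mean zero. Gaussian integration by parts then yields
\[
\E Z_B^3=8\tr B^3+3\kappa^2\,\E\big[(g^TBg-\tr B)U^2\big]=8\tr B^3+6\kappa^2\,\E[UT].
\]
The Cauchy--Schwarz inequality proves \eqref{eq:third}.

For \eqref{eq:thirdF} take $B=A^TA$, so that $\|B\|=\tau_1$ and $\|B\|_F=\Gamma$. As $\kappa\le1$, the right side of \eqref{eq:third} is at most $\tau_1(8\Gamma^2+6\kappa^2a^2+18\kappa a\Gamma)$. Now use $18\kappa a\Gamma\le6\kappa^2a^2+13.5\,\Gamma^2$ and \eqref{eq:s}.
\end{proof}

\subsection{Constant Width: Proof of Theorem~\ref{thm:lower}}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Condition on $W=A$. If $\log|\phi(Au)|$ is not square integrable, the conditional expectation in question is infinite. Otherwise it is at least $\Var\log|\phi(Au)|$. This variance is unchanged by scaling $A$, so we assume $\tr G=1$.

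Put $B=A^TA-\mathrm{Id}_d/d$ and $b=\|B\|_F$. The eigenvalues $\delta_k=\tau_k-1/d$ of $B$ sum to zero. Hence $\Gamma^2=1/d+b^2$ and
\[
\sum_k\tau_k\tau_{d+1-k}=\frac1d+\sum_k\delta_k\delta_{d+1-k}\ge\frac1d-b^2 .
\]
Let $v=\E Z_B^2=2b^2+\kappa^2a^2$. Lemma~\ref{lem:spectral} and $c<1$ give
\begin{equation}\label{eq:v}
v\ \ge\ \frac cd+(2-c)b^2\ \ge\ c\,\Gamma^2 .
\end{equation}
So $2b^2\le v$, $\kappa^2a^2\le v$ and $\kappa^2\Gamma^2\le v/\beta$. We also have $\|B\|\le b$ and $\tau_1\le\Gamma$. Inserting these bounds in \eqref{eq:third},
\[
\E Z_B^3\le\Big(4+6\sqrt{1+1/\beta}+12/\sqrt\beta\Big)\,bv\le32.6\,bv .
\]

Now let $f=F/\zeta$. This is a constant multiple of $|\phi(Au)|^2$, it is independent of $\zeta$, and $\E f=1$. Since $Z_B=F-\zeta=\zeta(f-1)$, equation \eqref{eq:chi} gives
\[
\sigma^2:=\Var f=\frac d{d+2}\,v>0,\qquad
\E(f-1)^3=\frac{d^2\,\E Z_B^3}{(d+2)(d+4)}\le32.6\,\frac d{d+4}\,b\,\sigma^2 .
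\]
Apply Lemma~\ref{lem:log} with $\theta=\theta_0b$, where $\theta_0=16.3\,d/(d+4)$. By \eqref{eq:v} and the Cauchy--Schwarz inequality,
\[
\frac1{\Var\log f}\le\frac{d+2}d\cdot\frac{(1+\theta_0b)^2}{c/d+(2-c)b^2}
\le\frac{d+2}d\Big(\frac dc+\frac{\theta_0^2}{2-c}\Big)
\le\frac1c\Big(d+2+\frac{16.3^2\beta}{2-\beta}\Big).
\]
The last step uses $d(d+2)\le(d+4)^2$ and $c\le\beta$. Finally, $16.3^2\beta/(2-\beta)<78$ and $\Var\log f=4\Var\log|\phi(Au)|$. This proves the first claim.

If $\mu$ is isotropic, then $Wu$ has the same law as $Wx$ for any unit vector $x$. Taking $t=\lambda_{\mu,\phi}$ gives \eqref{eq:mainlower}.
\end{proof}

\subsection{Varying Width: Lower Bound in Theorem~\ref{thm:rect}}\label{app:rect}

For $n\ge2m$ the lower bound is trivial. For $n<2m$, define
\begin{equation}\label{eq:N}
d=\min(m,n),\qquad r=\max(n-m,0),\qquad p=d-r\ge1,\qquad N=\frac r2+\frac p{2+c}.
\end{equation}
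Then $n=2r+p$ and $N\ge2d/5$, and direct substitution shows $V(m,n)=1/N-2/m$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:rect}]
By isotropy and the law of total variance,
\[
\gamma^2_{\mu,\phi}\ge\E\big[\Var\big(\log|\phi(Wu)|\,\big|\,W\big)\big].
\]
In view of \eqref{eq:radial} and \eqref{eq:chi}, it suffices to prove $\Var\log F\ge1/N-O(d^{-2})$ for every $A$ with $\tr G=1$ and $\log F\in L^2$.

We have $\tau_k=0$ for $k>d$. The map $k\mapsto n+1-k$ exchanges $\{1,\dots,r\}$ with $\{d+1,\dots,n\}$ and preserves $\{r+1,\dots,d\}$. Hence \eqref{eq:s} and Lemma~\ref{lem:spectral} give $s^2\ge\mathcal Q(\tau)$, where $\tau=(\tau_1,\dots,\tau_d)$ and
\[
\mathcal Q(y)=2|y|^2+c\sum_{k=r+1}^dy_ky_{n+1-k}\ \ge\ |y|^2\qquad(y\in\R^d).
\]
Let $\tau_k^*=1/(2N)$ for $k\le r$, and $\tau^*_k=1/((2+c)N)$ for $r<k\le d$. The coordinates of both $\tau$ and $\tau^*$ sum to one, and the symmetric matrix of $\mathcal Q$ maps $\tau^*$ to $\one/N$. With $t=|\tau-\tau^*|$ it follows that
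\[
s^2\ge\mathcal Q(\tau)=\frac1N+\mathcal Q(\tau-\tau^*)\ge\frac1N+t^2,\qquad \tau_1\le\frac1{2N}+t .
\]
By \eqref{eq:thirdF}, Lemma~\ref{lem:log} applies to $F$ with $\theta=6\tau_1$. Using Cauchy--Schwarz once more,
\[
\frac1{\Var\log F}\le\frac{(1+3/N+6t)^2}{1/N+t^2}\le N\Big(1+\frac3N\Big)^2+36=N+O(1).
\]
This is the required bound.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:widths}]
We claim that $V(m,n)\ge c(2/n-1/m)$. For $n\le m$ the difference is $(2-c)(1/n-1/m)\ge0$. For $m\le n\le2m$ the claim follows from $2m+c(n-m)\le2n$. For $n\ge2m$ the right side is not positive. Now sum the lower bound of Theorem~\ref{thm:rect} over the layers, using \eqref{eq:sum}.
\end{proof}

\subsection{The Fourth Moment: Proof of Theorem~\ref{thm:fourth}}

\begin{proof}[Proof of Theorem~\ref{thm:fourth}]
Let $w_i,e_i,\rho_{ij}$ refer to the random matrix $W$, and put $w=\sum_iw_i$. Conditionally on $W$, we have $\E_gF=w$ and, by \eqref{eq:s} and \eqref{eq:a}, $\E_gF^2=\sum_{i,j}w_iw_jh(\rho_{ij})$. Isotropy and \eqref{eq:chi} give
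\begin{equation}\label{eq:Rformula}
R_{\mu,\phi}=\frac d{d+2}\cdot\frac{\E\sum_{i,j}w_iw_jh(\rho_{ij})}{(\E w)^2}.
\end{equation}
Note that $\E w^2<\infty$, because $w^2\le\E_gF^2$. For Gaussian weights, $Wx$ is a multiple of $g$, so $R$ is simply the ratio $\E F^2/(\E F)^2$ for $A=\mathrm{Id}_d$. This equals $1+(2+3\kappa^2)/d$.

(1) We have $h''(\rho)=4+\frac8\pi\kappa^2\arcsin\rho>0$ on $(-1,1]$, and $h'(0)>0$. So $\rho_*$ is unique and negative. Write the tangent to $h$ at $\rho_*$ as $h_0+h_1\rho$. Either $h_1=0$, or $h_1>0$ and $\rho_*=-1/(d-1)$. In both cases $h_1(1+(d-1)\rho_*)=0$.

Put $\Delta=h(1)-h_0-h_1>0$. Bounding the off-diagonal terms below by the tangent,
\begin{equation}\label{eq:LP}
\sum_{i,j}w_iw_jh(\rho_{ij})\ge h_0w^2+h_1\Big|\sum_iw_ie_i\Big|^2+\Delta\sum_iw_i^2\ge\Big(h_0+\frac\Delta d\Big)w^2 .
\end{equation}
Here
\[
dh_0+\Delta=h(1)+(d-1)h(\rho_*)-h_1\big(1+(d-1)\rho_*\big)=h(1)+(d-1)h(\rho_*).
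\]
For $w>0$, equality throughout \eqref{eq:LP} forces all $w_i$ to be equal and, by strict convexity, $\rho_{ij}=\rho_*$ for $i\ne j$. These conditions are also sufficient, since then $|\sum_ie_i|^2=d(1+(d-1)\rho_*)$. They can be met because $(1-\rho_*)\mathrm{Id}_d+\rho_*\one\one^T$ is positive semidefinite. In particular $h_0+\Delta/d\ge1$. Part (1) now follows from \eqref{eq:Rformula} and $\E w^2\ge(\E w)^2$, where equality holds exactly when $w$ is almost surely constant.

(2) The expansion in Lemma~\ref{lem:kernel} shows $\Psi'\ge8/\pi$. Under the stated condition,
\[
h'\Big(-\frac1{d-1}\Big)\ge-\frac4{d-1}+\frac{8\kappa^2}\pi\ge0 .
\]
So $\rho_*=-1/(d-1)$, and the optimal Gram matrices are the multiples of $\Pi_d$. If $\alpha\le0.2$, then $\kappa\ge12/13$ and $\kappa^2>\pi/4$, so the condition holds for $d\ge3$.

(3) Since $\Psi$ is odd, sign invariance gives $\E[w_iw_j\Psi(\rho_{ij})]=0$ for $i\ne j$. The numerator in \eqref{eq:Rformula} is therefore at least
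\[
\E\Big[w^2+(2+3\kappa^2)\sum_iw_i^2\Big]\ge\Big(1+\frac{2+3\kappa^2}d\Big)(\E w)^2 .
\]
Equality holds when $WW^T$ is a fixed multiple of the identity.
\end{proof}

\section{Calculations for Simplex Initialization}\label{app:upper}

\subsection{An Asymptotic Expansion}

We keep the notation of Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:expansion}
Let $d=\min(m,n)\ge2$. Suppose that $\tr G=1$, $\tau_1\le3/d$ and $F\ge q/d$ pointwise. Then $\log F\in L^2$ and
\[
\E\log F=-\frac{s^2}2+O(d^{-2}),\qquad \Var\log F=s^2+O(d^{-2}).
\]
\end{lemma}

\begin{proof}
Put $Y=F-1$. In a suitable orthonormal basis $q=\sum_{k\le d}\tau_kg_k^2$, so $\|q\|_{L^5}=O(1)$. Since $|\nabla F|\le4\sqrt{\tau_1q}$, inequality \eqref{eq:poincare} gives $\|Y\|_{L^{10}}=O(d^{-1/2})$. Together with \eqref{eq:thirdF} and Markov's inequality, this yields
\[
s^2=O(d^{-1}),\qquad\E Y^3=O(d^{-2}),\qquad\E Y^4=O(d^{-2}),\qquad\mathbb P(F<1/2)=O(d^{-5}).
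\]
On the event $F\ge1/2$,
\[
\log F=Y-\tfrac12Y^2+\tfrac13Y^3+O(Y^4),\qquad(\log F)^2=Y^2-Y^3+O(Y^4).
\]
On the event $F<1/2$ we have $|Y|\le1$, so these polynomials contribute $O(d^{-5})$ to the expectations there. Also $\tau_1\ge1/d$, so $F\ge g_1^2/d^2$. On the same event, $|\log F|\le2\log d+|\log g_1^2|$. By Cauchy--Schwarz, for $j=1,2$,
\[
\E\big[|\log F|^j;\,F<1/2\big]=O\big(d^{-5/2}\log^2d\big)=O(d^{-2}).
\]
Thus $\E\log F=-s^2/2+O(d^{-2})$ and $\E(\log F)^2=s^2+O(d^{-2})$, which implies the claim.
\end{proof}

To check the last hypothesis of the lemma, we use
\begin{equation}\label{eq:zerosum}
|\phi(y)|^2\ge\frac{|y|^2}p\qquad\text{for all }y\in\R^p\text{ with }\sum_iy_i=0 .
\end{equation}
Indeed, the positive and negative parts $y_\pm$ have equal $\ell^1$ norms, and $y_+$ has at most $p-1$ nonzero coordinates. Hence $|y_-|^2\le\|y_+\|_1^2\le(p-1)|y_+|^2$, while $|\phi(y)|\ge|y_+|$.

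For $A=\Pi_p$ with $p\ge2$, we have $w_i=(p-1)/p$ and $\rho_{ij}=-1/(p-1)$ for $i\ne j$. By \eqref{eq:s} and \eqref{eq:a},
\begin{equation}\label{eq:block}
\E F=p-1,\qquad\Var F=2(p-1)+\kappa^2\frac{(p-1)^2}p\,\beta_p,\qquad
\beta_p=3-(p-1)\Psi\Big(\frac1{p-1}\Big).
\end{equation}
Lemma~\ref{lem:kernel} shows that $\beta-\beta/(p-1)^2\le\beta_p\le\beta$.

\subsection{Proof of Theorem~\ref{thm:simplex} and of the Upper Bound in Theorem~\ref{thm:rect}}

\begin{proof}[Proof of Theorem~\ref{thm:simplex}]
For every unit vector $x$, the vector $Wx$ has the law of $\eta\Pi_du$. So $\mu_\eta$ is isotropic. By \eqref{eq:zerosum}, Lemma~\ref{lem:expansion} applies to $A=\Pi_d/\sqrt{d-1}$, and this gives the logarithmic moment condition. Equation \eqref{eq:block} gives $s^2=(2+c)/d+O(d^{-2})$. Moreover,
\[
2\log|\phi(\eta\Pi_du)|=\log\Big(\eta^2\,\frac{1+\alpha^2}2\Big)+\log\frac{d-1}d+\log F-\log\zeta .
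\]
Both asymptotic formulas follow from Lemma~\ref{lem:expansion}, \eqref{eq:radial} and \eqref{eq:chi}.

For the exact formula, note that $\lambda_{\mu_\eta,\phi}=\log\eta+\E\log|\phi(\Pi_dg)|-\E\log|g|$. Following \cite{KSK}, we apply Frullani's identity $\log y=\int_0^\infty(e^{-t}-e^{-ty})\,dt/t$ with $y=|\phi(\Pi_dg)|^2$. Fubini's theorem applies because the integrand has constant sign in $t$ and $\E|\log y|<\infty$. It remains to show that $\E e^{-ty}=L(t)$.

Let $\varphi_t(z)=(2\pi)^{-1/2}e^{-z^2/2-t\phi(z)^2}$. The vector $\Pi_dg$ is a standard Gaussian on the hyperplane $\one^\perp$, so
\[
\E e^{-ty}=\frac{\varphi_t^{*d}(0)}{\varphi_0^{*d}(0)}=\sqrt{2\pi d}\;\varphi_t^{*d}(0),
\]
where $*d$ denotes the $d$-fold convolution. As $\varphi_t\in L^1\cap L^2$ and $d\ge2$, Fourier inversion identifies this with $L(t)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:baselines}]
Take $A=\mathrm{Id}_d/\sqrt d$, so that $s^2=(2+3\kappa^2)/d$. Since $F\ge(1-\kappa)q$, Lemma~\ref{lem:expansion} applies once $d\ge1/(1-\kappa)$. We have $4\gamma^2_{\mathrm{Gauss}}=\Var\log F$ and $4\gamma^2_{\mathrm{orth}}=\Var\log F-\Var\log\zeta$.
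\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:rect}]
We take $W=AQ$, with $A$ fixed and $Q$ Haar distributed on $\mathrm O(m)$. If $n\ge2m$, let $Ax=(x,-x,0)$. Then $|\phi(Ax)|^2=(1+\alpha^2)|x|^2$ and the variance is zero.

Otherwise use the notation \eqref{eq:N} and put $N'=N-1/(2+c)\ge d/5$. For $x=(x',x'',x''')\in\R^r\times\R^p\times\R^{m-d}$, define
\[
Ax=\frac1{\sqrt{N'}}\Big(\frac{x'}2,\ -\frac{x'}2,\ \frac{\Pi_px''}{\sqrt{2+c}}\Big)\in\R^n .
\]
Then $\tr G=1$ and $\tau_1\le1/(2N')\le3/d$. The antipodal pairs cancel in $U$, so \eqref{eq:zerosum} gives $F\ge q/d$. The pairs and the simplex depend on independent Gaussian coordinates. The variance in \eqref{eq:block} is at most $(2+c)(p-1)$, and this also holds for $p=1$, where $\Pi_1=0$. Therefore
\[
s^2\le\frac1{N'^2}\Big(\frac r2+\frac{p-1}{2+c}\Big)=\frac1{N'}=\frac1N+O(d^{-2}).
\]
By Lemma~\ref{lem:expansion}, \eqref{eq:radial} and \eqref{eq:chi}, the law of $W$ satisfies Assumption~\ref{ass} and $4\gamma^2_{\mu,\phi}\le1/N-2/m+O(d^{-2})$.
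\end{proof}

\subsection{The Jacobian: Proof of Theorem~\ref{thm:jac}}

We first show that, on average, a layer stretches directions orthogonal to the signal less than it stretches the signal.

\begin{lemma}\label{lem:transverse}
Let $(u,v)$ be a uniformly random orthonormal pair in $\R^d$. Put $D=\diag(\phi'(\Pi_du))$ and $\xi=|D\Pi_dv|/|D\Pi_du|$. There is an absolute constant $C$ such that $\E\log\xi\in[-\infty,0)$ for $d\ge C/\kappa^2$.
\end{lemma}

\begin{proof}
Let $\Sigma=\diag(\sgn(\Pi_du))$ and $H_z=z^T\Pi_d(\mathrm{Id}_d+\kappa\Sigma)\Pi_dz$ for $z\in\{u,v\}$. Since $D^2=\frac{1+\alpha^2}2(\mathrm{Id}_d+\kappa\Sigma)$, we have $\xi^2=H_v/H_u$. By \eqref{eq:simplexlyap},
\[
\E\log H_u=-\frac1d-\frac{\beta\kappa^2}{2d}+O(d^{-2}).
\]
Next, $0\le H_v\le2$, and the symmetry $u\mapsto-u$ gives $\E H_v=1-1/d$. The second derivative of $\log$ is at most $-1/4$ on $(0,2]$. Taylor's theorem at $\E H_v$ therefore gives
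\[
\E\log H_v\le\log(1-1/d)-\tfrac18\Var H_v .
\]

Let $P$ be the orthogonal projection onto $u^\perp$, and put $S=P\Pi_d(\mathrm{Id}_d+\kappa\Sigma)\Pi_dP$. Given $u$, the vector $v$ is uniform on the unit sphere of $u^\perp$ and $H_v=v^TSv$. Hence
\[
\Var(H_v\mid u)=\frac{2\big((d-1)\tr S^2-(\tr S)^2\big)}{(d-1)^2(d+1)}.
\]
The matrix $S$ differs from $\mathrm{Id}_d+\kappa\Sigma$ by a matrix of rank at most $4$ and norm at most $2$. With $\omega=d^{-1}\tr\Sigma$, we obtain
\[
\tr S=d(1+\kappa\omega)+O(1),\qquad\tr S^2=d(1+2\kappa\omega+\kappa^2)+O(1).
\]
It follows that $\Var(H_v\mid u)=2\kappa^2(1-\omega^2)/d+O(d^{-2})$. Distinct diagonal entries of $\Sigma$ have correlation $\frac2\pi\arcsin(-\frac1{d-1})<0$, so $\E\omega^2\le1/d$. Thus $\Var H_v\ge2\kappa^2/d-O(d^{-2})$, and
\[
2\,\E\log\xi\le-\Big(\frac14-\frac\beta2\Big)\frac{\kappa^2}d+O(d^{-2}).
\]
The lemma follows because $\beta<1/2$.
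\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jac}]
Write $J_\ell=D_\ell W_\ell J_{\ell-1}$, with $D_\ell=\diag(\phi'(W_\ell X_{\ell-1}))$. Homogeneity gives $J_\ell x_0=X_\ell$, and so $\|J_\ell\|\ge|X_\ell|$.

For the upper bound, fix a unit vector $v_0\perp x_0$ and decompose
\[
J_\ell v_0=y_\ell X_\ell+t_\ell|X_\ell|\,v_\ell,
\]
where $y_\ell\in\R$, $t_\ell\ge0$, and $v_\ell\perp X_\ell$ is a unit vector. If $t_\ell=0$, choose $v_\ell$ as a measurable function of $X_\ell$. Put
\[
\xi_{\ell+1}=\frac{|X_\ell|\,|D_{\ell+1}W_{\ell+1}v_\ell|}{|X_{\ell+1}|}.
\]
The Haar matrix of layer $\ell+1$ maps $(X_\ell/|X_\ell|,v_\ell)$ to a uniform orthonormal pair that is independent of the earlier layers. The $\xi_\ell$ are therefore independent copies of $\xi$ from Lemma~\ref{lem:transverse}.

The vector $J_{\ell+1}v_0-y_\ell X_{\ell+1}$ has length $t_\ell\xi_{\ell+1}|X_{\ell+1}|$. Consequently both $t_{\ell+1}$ and $|y_{\ell+1}-y_\ell|$ are at most $t_\ell\xi_{\ell+1}$. As $t_0=1$, both are at most $\xi_1\cdots\xi_{\ell+1}$. By Lemma~\ref{lem:transverse} and the strong law of large numbers, these products are almost surely summable. Hence $|J_\ell v_0|/|X_\ell|$ is almost surely bounded in $\ell$. Applying this to an orthonormal basis of $x_0^\perp$ completes the proof.
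\end{proof}

\end{document}
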